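# Tensor Product Kernels Characterize Every Testable Dependence Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert–Schmidt independence criterion (HSIC) expresses independence as the vanishing of one expected polynomial in kernel values. We determine all hypotheses about dependence that can be expressed in this way. A dependence hypothesis is any property of $M$ random variables that survives a one-to-one relabeling of each variable. For continuous variables, we prove that it has a consistent exact test, or a consistent unbiased test, if and only if it has an HSIC-type criterion. One formula then works for all characteristic kernels. These hypotheses correspond bijectively to tensor varieties, and for $M=2$ they are the bounds on the number of canonical correlations. When conservative tests are allowed, we show that one tensor product kernel test succeeds whenever any test does, and that its error exponent is optimal at every alternative with a density.

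## 1 Introduction

A bounded kernel $k$ embeds a probability measure $P$ into its reproducing kernel Hilbert space (RKHS) as $\mu_k(P)=\int k(\cdot,x)\,dP(x)$. The distance between two embeddings is the maximum mean discrepancy (MMD), and $k$ is *characteristic* if the embedding is injective. On a product of $M$ spaces, the tensor product kernel $k=\otimes_m k_m$ gives

$$\mathrm{HSIC}_k(P)=\mathrm{MMD}_k\big(P,\otimes_{m=1}^M P_m\big)$$

(Gretton et al., 2005; Pfister et al., 2018). Its square is the expectation of a fixed polynomial in the Gram matrices of $2M$ observations. The hypothesis of independence, which consists of infinitely many constraints, is thereby reduced to one number with an unbiased estimator.

Lyons (2013) and Szabó and Sriperumbudur (2018) studied when this reduction is faithful. For $M=2$, characteristic kernels suffice. Szabó and Sriperumbudur found that they do not suffice for $M\ge3$, and proved that universal kernels do, because universality passes to tensor products.

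Independence is only one of the questions asked about a joint distribution. Kernel criteria have also been built, case by case, for Lancaster and Streitberg interactions (Sejdinovic et al., 2013; Liu et al., 2023; Guella, 2024). Conditional independence, in contrast, has no useful valid test when the conditioning variable is continuous (Shah and Peters, 2020). Our **goal** is to decide which hypotheses about dependence tensor product kernels can characterize, and whether another method could test more.

We assume only that the hypothesis is unaffected by relabeling the values of each variable, which is one of the axioms of Rényi (1959). Our findings are the following.

1. For continuous variables, every hypothesis with a consistent exact or unbiased test has its own HSIC. Characteristic kernels suffice for it, for every $M$.
2. These hypotheses can be classified. Each nontrivial one forces some marginal to be a sum of boundedly many factorized measures.
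3. For arbitrary variables, if any valid test is consistent against a relabeling-invariant class of alternatives, then so is an MMD test with a fixed tensor product kernel.

$$
\begin{array}{ccccccc}
\text{unbiased test}&\Longleftrightarrow&\text{exact test}&\Longleftrightarrow&\text{kernel criterion}&\Longleftrightarrow&\text{tensor variety}\\
&&\Downarrow&&&&\\
&&\text{valid test}&\Longleftrightarrow&\text{MMD test}&\Longleftrightarrow&\text{weakly closed}
\end{array}
$$

*Figure 1: Results for continuous variables. "Test" stands for a consistent sequence of tests. The top row is Theorems 4 and 5, and the bottom row is Theorem 6 and Corollary 7. The vertical implication is strict (Example 2).*

The closest general results are of two kinds. For finite alphabets and exponential families, exact and unbiased tests are known to be governed by algebraic equations (Linnik, 1968; McCormack, 2025). We are not aware of a nonparametric counterpart. On general spaces, testability has topological descriptions under assumptions on densities (Dembo and Peres, 1994) or for tests with open decision regions (Boeken et al., 2026). For arbitrary measurable tests the weak topology can give the wrong answer, and the general criterion of Larsson et al. (2026) needs finitely additive measures. We show that relabeling invariance removes this difficulty.

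Section 2 fixes the notation and Section 3 states the problem. The results are in Section 4 and their proofs in Section 5.

## 2 Definitions and Notation

Throughout, $M\ge2$, $[M]=\{1,\dots,M\}$, the spaces $\mathcal X_m$ are uncountable and Polish, and $\mathcal X=\times_m\mathcal X_m$. The Borel probability measures on $\mathcal X$ form $\mathscr M_1^+(\mathcal X)$. The marginals of $P$ are $P_m$ and, for $A\subseteq[M]$, $P_A$. We write $\mathscr P_c$ for the laws whose marginals $P_1,\dots,P_M$ have no atoms. Such laws need not have densities.

Independent observations are denoted by $X^1,X^2,\dots$, with $X^a=(X^a_1,\dots,X^a_M)$. Their empirical measure is $\hat P_n$, and $P^nh=\int h\,dP^{\otimes n}$.

A tuple $T=(T_m)$ of Borel maps acts coordinatewise, and $TP$ is the image of $P$. It is a *relabeling* if each $T_m$ is a bijection of $\mathcal X_m$. If $K=\otimes_mK_m$ is a product of Markov kernels, $PK$ is a *local processing* of $P$.

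For bounded Borel functions $g_m:\mathcal X_m\to\mathbb R^N$, put $g_{m,0}=1$ and define the *moment tensor*

$$t(P,g)_{i_1\dots i_M}=\int\prod_{m=1}^M g_{m,i_m}(x_m)\,dP(x),\qquad 0\le i_m\le N.$$

It lies in $W_N=(\mathbb R\oplus\mathbb R^N)^{\otimes M}$, and $t_{0\dots0}=1$. The *central moments* are

$$c(P,g)=\Big(\mathbb E\bigotimes_{m\in A}\big[g_m(X_m)-\mathbb Eg_m(X_m)\big]\Big)_{|A|\ge2}\ \in\ C_N=\bigoplus_{|A|\ge2}(\mathbb R^N)^{\otimes A}.$$

A *form* is a real homogeneous polynomial.

For a bounded Borel kernel, $\mathrm{MMD}_k^2(P,Q)=\iint k\,dF\,dF$ with $F=P-Q$. This quadratic form is nonnegative on finite signed measures. A kernel on a locally compact space is *$c_0$-universal* if its RKHS is a dense subspace of $C_0$. Finally, $\delta(x,x')=\mathbf 1\{x=x'\}$.

## 3 Problem Formulation

Fix a level $\alpha\in(0,1)$. A *test* is a Borel map $\phi:\mathcal X^n\to[0,1]$, which gives the probability of rejection.

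**Definition 1 (Dependence hypothesis).** A nonempty set $\mathscr N\subseteq\mathscr M_1^+(\mathcal X)$ is a *dependence hypothesis* if $TP\in\mathscr N$ for all $P\in\mathscr N$ and all relabelings $T$. A test is *valid* if $P^n\phi\le\alpha$ on $\mathscr N$, and *exact* if $P^n\phi=\alpha$ on $\mathscr N$. When $\mathscr N\subseteq\mathscr P_c$,

- a valid test is *unbiased* if $Q^n\phi\ge\alpha$ for all $Q\in\mathscr P_c\setminus\mathscr N$;
- a sequence $(\phi_n)$ is *consistent* if $Q^n\phi_n\to1$ for all $Q\in\mathscr P_c\setminus\mathscr N$.

The next definition isolates the relevant feature of HSIC, together with its algebraic counterpart.

**Definition 2 (Kernel criterion, equation).** Let $\mathscr N\subseteq\mathscr P_c$ be a dependence hypothesis.

- A real polynomial $h$ is a *kernel criterion of order $r$* for $\mathscr N$ if, for every choice of bounded continuous characteristic kernels $k_m$, the functional
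$$\theta(P)=\mathbb E\,h\Big(\big(k_m(X^a_m,X^b_m)\big)_{m\in[M],\ a,b\in[r]}\Big)\tag{1}$$
is zero on $\mathscr N$ and positive on $\mathscr P_c\setminus\mathscr N$.
- An *equation* of $\mathscr N$ is a form $q$ on some $W_N$ with $q(t(P,g))=0$ for all $P\in\mathscr N$ and all $g$. A law $Q$ *violates* it if $q(t(Q,g))\ne0$ for some $g$.
- $\mathscr N$ is *algebraic of degree $n$* if every $Q\in\mathscr P_c\setminus\mathscr N$ violates an equation of degree $n$.

**Remark 3.**

(i) Dependence hypotheses include joint, pairwise and conditional independence, vanishing interactions, latent class models, and bounds on mutual information or maximal correlation. We do not assume that $\mathscr N$ is closed, convex, dominated or measurable.

(ii) For $M=2$, $\mathrm{HSIC}^2$ is a kernel criterion of order four for independence. For $M\ge3$, HSIC can fail to characterize independence with characteristic kernels (Szabó and Sriperumbudur, 2018, Example 2), so Definition 2 asks for more than HSIC is known to provide.

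(iii) Exactness is the guarantee that permutation tests provide for independence. Unbiasedness asks that no alternative be rejected with probability below $\alpha$. Neither notion refers to kernels or to a topology.

## 4 Main Results

Our first theorem says that either statistical guarantee in Remark 3(iii) forces a kernel criterion to exist.

**Theorem 4.** *For a dependence hypothesis $\mathscr N\subseteq\mathscr P_c$, the following are equivalent.*

*(i) $\mathscr N$ has a consistent sequence of unbiased tests.*

*(ii) $\mathscr N$ has a consistent sequence of exact tests.*

*(iii) $\mathscr N=\{P\in\mathscr P_c:P^{n_l}h_l=0\text{ for all }l\}$ for countably many bounded Borel functions $h_l:\mathcal X^{n_l}\to\mathbb R$.*

*(iv) $\mathscr N$ is algebraic of some finite degree.*

*(v) $\mathscr N$ has a kernel criterion.*

*If (iii) holds with all $n_l\le n$, then (iv) holds with degree $n$ and (v) with order $2n$.*

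The tests in (i) and (ii) may be discontinuous and may use a different principle at each sample size. Even so, they can be replaced by one polynomial in the Gram matrices of a fixed number of observations.

The criterion is obtained by evaluating equations on Gaussian processes. Formally,

$$\theta(P)=\sum_l\mathbb E\,\big|q_l(t(P,G))\big|^2,\tag{2}$$

where the $G_{m,i}$ are independent complex Gaussian processes with covariance $k_m$. Lemma 13 makes this precise. It requires the span of the $q_l$ to be *shift-stable*, that is, preserved by the linear substitutions of $t$ that correspond to adding constants to the functions $g_{m,i}$, $i\ge1$.

**Example 1.** For the single equation $\mathbb E\prod_mg_m-\prod_m\mathbb Eg_m=0$, formula (2) is $\mathrm{HSIC}^2$. This equation is shift-stable only when $M=2$. For $M=3$, adding a constant to $g_3$ adds a multiple of $\mathrm{Cov}(g_1,g_2)$. This explains the different behavior of HSIC for two and for three variables. The remedy for joint independence, namely including the lower-order terms, is known (Böttcher et al., 2019).

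We now list the hypotheses covered by Theorem 4. Linear maps $L_m:\mathbb R^N\to\mathbb R^{N'}$ act on $c\in C_N$ by $(Lc)_A=(\otimes_{m\in A}L_m)c_A$. A *tensor variety* $V$ is a sequence of nonempty real algebraic sets $V_N\subseteq C_N$ with $LV_N\subseteq V_{N'}$ for all such $L$. Put

$$\mathscr N_V=\{P\in\mathscr P_c:\ c(P,g)\in V_N\text{ for all }N\text{ and }g\}.$$

Call a law *$r$-decomposable* if one of its marginals $P_A$, $|A|\ge2$, is a sum of at most $r$ terms $F\otimes F'$. In each term, $F$ and $F'$ are finite signed measures on the coordinates in $S$ and in $A\setminus S$, where $\emptyset\ne S\subsetneq A$ may depend on the term.

**Theorem 5.**

*(i) The map $V\mapsto\mathscr N_V$ is a bijection from the tensor varieties onto the hypotheses of Theorem 4.*

*(ii) For $M=2$, these hypotheses are $\mathscr P_c$ and*
$$\mathscr R_r=\{P\in\mathscr P_c:\operatorname{rank}\mathrm{Cov}(g_1(X_1),g_2(X_2))\le r\text{ for all }g\},\qquad r=0,1,2,\dots$$
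*If $\sigma_1,\sigma_2,\dots$ are the singular values of the kernel cross-covariance operator, then*
$$\sum_{i_0<\dots<i_r}\sigma_{i_0}^2\cdots\sigma_{i_r}^2\tag{3}$$
*is given by a kernel criterion of order $2r+4$ for $\mathscr R_r$. For $M\ge3$, there are uncountably many such hypotheses.*

*(iii) If $\mathscr N\ne\mathscr P_c$ is algebraic of degree $n$, every $P\in\mathscr N$ is $(n+2)^{M-1}$-decomposable. Conversely, for each $r$, some algebraic hypothesis other than $\mathscr P_c$ contains all $r$-decomposable laws in $\mathscr P_c$.*

Thus $\mathrm{HSIC}^2$ is the first member of the sequence (3), and for two variables this sequence covers every nontrivial hypothesis with a consistent exact or unbiased test. For instance, a finite positive bound on the mutual information has no such test. Rank conditions of this kind have been used to count mixture components (Kwon and Mbakop, 2021). Part (iii) is a version for measures of a theorem on tensors by Bik et al. (2019), whose method we follow.

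Conservative tests can do strictly more than exact ones.

**Example 2.** Let $\mathcal X=\mathbb R^3$, and let $\mathscr N$ consist of the laws in $\mathscr P_c$ that are mixtures of two product measures. Then $\mathscr N$ has a consistent sequence of valid tests, but no such sequence is exact or unbiased. Section 5.4 gives the proof.

Tensor product kernels cover this larger class too, and here atoms are allowed. For the rest of the section, let each $\mathcal X_m$ also be locally compact, and let $k_m$ be continuous and $c_0$-universal with $|k_m|\le1$. Gaussian kernels on Euclidean spaces qualify. Define

$$\kappa=\bigotimes_{m=1}^M\frac{1+k_m+\delta}{3},\qquad D(Q)=\inf_{P\in\mathscr N}\mathrm{MMD}_\kappa(Q,P),\qquad \phi_n^\kappa=\mathbf 1\big\{D(\hat P_n)>(\alpha n)^{-1/2}\big\}.$$

**Theorem 6.** *Let $\mathscr N,\mathscr A\subseteq\mathscr M_1^+(\mathcal X)$ be dependence hypotheses. Then $\phi_n^\kappa$ is a valid test of $\mathscr N$, and the following are equivalent.*

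*(i) There are countably many valid tests of $\mathscr N$ such that every $Q\in\mathscr A$ is rejected with probability greater than $\alpha$ by at least one of them.*

*(ii) $D(Q)>0$ for all $Q\in\mathscr A$.*

*(iii) $Q^n\phi_n^\kappa\to1$ for all $Q\in\mathscr A$.*

**Corollary 7.** *A dependence hypothesis $\mathscr N\subseteq\mathscr P_c$ has a consistent sequence of valid tests if and only if it is weakly closed in $\mathscr P_c$. In that case, $P\in\mathscr N$ and $PK\in\mathscr P_c$ imply $PK\in\mathscr N$ for every local processing.*

In particular, if every sublevel set of a relabeling-invariant dependence measure on $\mathscr P_c$ can be tested in this sense, the measure obeys the data processing inequality.

Theorem 6 concerns classes of alternatives. When an alternative has a density, even a test designed for that one alternative has no better error exponent than the kernel test.

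**Theorem 8.** *Let $\mathscr N\subseteq\mathscr M_1^+(\mathcal X)$ be a dependence hypothesis, and let $Q$ have a density with respect to a product of probability measures on the $\mathcal X_m$. Put*
$$\beta(Q)=\inf\{\mathrm{KL}(R\|Q):D(R)=0\}.$$

*(i) If $D(Q)=0$, every valid test has power at most $\alpha$ at $Q$.*

*(ii) Every sequence $(\phi_n)$ of valid tests satisfies*
$$\limsup_n-\tfrac1n\log Q^n(1-\phi_n)\ \le\ \beta(Q)\ =\ \lim_n-\tfrac1n\log Q^n(1-\phi_n^\kappa).$$

Part (i) develops the idea of Shah and Peters (2020) that a continuous variable can hide information in its fine digits. Optimal exponents of MMD tests were proved for the one-sample and two-sample problems by Zhu et al. (2021). Like them, we use Sanov's theorem.

**Remark 9.**

(i) The term $\delta$ is needed. The hypothesis $\mathscr P_c$ is weakly dense in $\mathscr M_1^+(\mathbb R^M)$, yet a tie in the sample refutes it. The same device appears in the weak atomic topology of Ethier and Kurtz (1994).

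(ii) The density in Theorem 8 is needed. Let $\mathscr N=\{P\in\mathscr P_c:P\ll P_1\otimes P_2\}$ on $\mathbb R^2$, and let $Q$ be uniform on a segment of the diagonal. Then $D(Q)=0$, but $\mathbf 1\{x_1=x_2\}$ is a valid test with power one at $Q$.

(iii) We make no claim about computational cost. The infimum defining $D$ may be hard to evaluate, and Theorem 4 bounds the order of the criterion only when the $n_l$ are bounded.

## 5 Proofs

### 5.1 Three Lemmas on Relabeling

Let $\Omega=\{0,1\}^{\mathbb N}$. We write $x|d$ for the first $d$ digits of $x$, and $w^\frown x$ for the word $w$ followed by $x$.

An injective Borel map between Polish spaces has a Borel image and a Borel inverse, and every uncountable Borel set is Borel isomorphic to $\Omega$ (Kechris, 1995, Section 15). Relabelings, tests, equations and local processing depend only on the Borel structure. In arguments about them we may therefore take $\mathcal X_m=\Omega$.

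**Lemma 10.** *Let $\mathscr N$ be a dependence hypothesis and let $T_m:\mathcal X_m\to\mathcal X_m$ be Borel injections. Then $P\in\mathscr N$ if and only if $TP\in\mathscr N$.*

*Proof.* The space $\mathcal X_m$ contains uncountably many disjoint Cantor sets, so one of them, say $B_m$, is $P_m$-null. The complement of $T_m(\mathcal X_m\setminus B_m)$ is an uncountable Borel set. Redefine $T_m$ on $B_m$ as a Borel isomorphism onto that complement. The result is a relabeling that sends $P$ to $TP$. ∎

A *stratum* of $\mathcal X^n$ is the set of all samples with a given pattern of ties $\{(m,a,b):x^a_m=x^b_m\}$. The next lemma makes arbitrary tests continuous.

**Lemma 11.** *Given countably many bounded Borel functions $h_l:\mathcal X^{n_l}\to\mathbb R$, there are Borel injections $e_m:\Omega\to\mathcal X_m$ such that the restriction of $h_l\circ e$ to each stratum of $(\Omega^M)^{n_l}$ is continuous. In particular, each map $P\mapsto(eP)^{n_l}h_l$ is weakly continuous on the laws on $\Omega^M$ with atomless marginals.*

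*Proof.* Take $\mathcal X_m=\Omega$. For each $l$ and each tie pattern, substituting one variable for each group of tied entries turns $h_l$ into a Borel function on a finite power of $\Omega$. Its restriction to some comeager set is continuous (Kechris, 1995, Theorem 8.38).

Mycielski's theorem states that, given countably many comeager subsets of finite powers of $\Omega$, there is a Cantor set $C\subseteq\Omega$ such that each of these subsets contains all tuples of distinct points of $C$ of the appropriate length (Kechris, 1995, Theorem 19.1). Let $e_1,\dots,e_M$ be homeomorphisms of $\Omega$ onto pairwise disjoint subsets of $C$. This proves the first claim.

The stratum without ties is open, and it has full $P^n$-measure when the marginals are atomless. The second claim follows from the continuous mapping theorem. ∎

The third lemma has an analogue for weak limits of relabeled graphons (Doležal et al., 2021).

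**Lemma 12.** *Let $\mathcal X_m=\Omega$, and let the dependence hypothesis $\mathscr N\subseteq\mathscr P_c$ be weakly closed in $\mathscr P_c$. If $P\in\mathscr N$ and a local processing $PK$ lies in $\mathscr P_c$, then $PK\in\mathscr N$.*

*Proof.* Fix $d$. Choose Borel maps $f_m:\Omega\times[0,1]\to\{0,1\}^d$ such that, for uniform $U$, $f_m(x,U)$ is distributed as the first $d$ digits under $K_m(x,\cdot)$. For $s\in\mathbb N$, take independent uniform variables $U_{m,w}$, $w\in\{0,1\}^s$, and set

$$T_m(x)=f_m(x,U_{m,x|s})^\frown x .$$

These random maps are injective, so $TP\in\mathscr N$.

Let $B\subseteq\Omega^M$ depend only on the first $d$ digits of each coordinate. Then $\mathbb E\,TP(B)=PK(B)$. The variables $\mathbf 1_B(Tx)$ and $\mathbf 1_B(Tx')$ are independent unless $x_m|s=x'_m|s$ for some $m$. Hence

$$\operatorname{Var}TP(B)\le\sum_m(P_m\otimes P_m)\{(y,y'):y|s=y'|s\}\longrightarrow0\qquad(s\to\infty).$$

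Consequently some member of $\mathscr N$ agrees with $PK$ to within $1/d$ on all the finitely many such sets $B$. Letting $d\to\infty$ shows that $PK$ is a weak limit of members of $\mathscr N$. ∎

### 5.2 Proof of Theorem 4

We first give the construction (2). The density argument at its end is due to Fukumizu et al. (2009) in the case of $L^2$.

**Lemma 13.** *Let $I$ be a shift-stable linear space of forms of degree $n$ on $W_N$. There is a polynomial $h$, depending only on $I$, with the following property. For all bounded continuous characteristic kernels and all $P$, the functional (1) with $r=2n$ is nonnegative, and it is zero if and only if $q(t(P,g))=0$ for all $q\in I$ and all $g$.*

*Proof.* Let $(q_l)$ be a basis of $I$. Let $(\psi_{m,j})_j$ be an orthonormal basis of the RKHS of $k_m$, which is separable. Put

$$G^J_{m,i}=\sum_{j\le J}z_{m,i,j}\,\psi_{m,j},\qquad p^J_l(z)=q_l\big(t(P,G^J)\big),\qquad \theta^J=\sum_l\mathbb E\,|p_l^J(z)|^2,$$

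where the $z_{m,i,j}$ are independent standard circular complex Gaussians.

Each $p^J_l$ is a polynomial in $z$, and distinct monomials in $z$ are orthogonal. Also, $p_l^J$ is obtained from $p_l^{J+1}$ by deleting monomials. Hence $\theta^J$ is nondecreasing in $J$, and $\theta^J=0$ exactly when all $p^J_l$ are zero polynomials.

In each monomial of $q_l$, replace the $a$-th factor $t_{i_1\dots i_M}$ by $\prod_mg_{m,i_m}(X^a_m)$, and call the result $u_l(g;X^1,\dots,X^n)$. Its expectation is $q_l(t(P,g))$. Therefore

$$\theta^J=\mathbb E\sum_l u_l(G^J;X^1,\dots,X^n)\,\overline{u_l(G^J;X^{n+1},\dots,X^{2n})}.$$

Integrate over $z$ first. By Wick's formula, the result is a polynomial $h$, determined by the $q_l$, in the covariances $\sum_{j\le J}\psi_{m,j}(X^a_m)\psi_{m,j}(X^b_m)$. These converge boundedly to $k_m(X^a_m,X^b_m)$. Thus $\theta^J\uparrow\theta(P)$.

It follows that $\theta(P)\ge0$, with equality exactly when all $q\in I$ vanish at $t(P,g)$ whenever each $g_{m,i}$ lies in $S_m=\operatorname{span}_j\psi_{m,j}$. By shift-stability, $S_m$ may be replaced here by $\mathbb R+S_m$.

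The space $\mathbb R+S_m$ is dense in $L^M(P_m)$. Indeed, if a function $w$ in the dual space annihilates it, the finite signed measure $wP_m$ has zero mass and zero embedding. It is therefore zero, because $k_m$ is characteristic. By Hölder's inequality, $t(P,g)$ is continuous in the $L^M(P_m)$ norms. The vanishing thus extends to all bounded Borel $g$. ∎

We now prove the theorem. If $\mathscr N=\mathscr P_c$, all five statements hold trivially, so assume $\mathscr N\ne\mathscr P_c$.

**Step 1: (v) implies (i) and (ii), and (ii) implies (iii).** Every Polish space has a bounded continuous characteristic kernel. One can take $\sum_j2^{-j}f_j(x)f_j(x')$, where the $f_j$ are continuous, bounded by one and measure-determining.

Fix such kernels, and let $b>0$ bound the integrand $h$ of (1) in absolute value. Split the sample into blocks of $r$ observations. For each block, toss a coin with success probability $(1+h/b)/2$. The tosses are i.i.d. Bernoulli, with parameter $1/2$ on $\mathscr N$ and greater than $1/2$ on $\mathscr P_c\setminus\mathscr N$. The randomized one-sided binomial test of size $\alpha$ is then exact, unbiased and consistent. For $n<r$, take $\phi_n=\alpha$.

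Given (ii), statement (iii) holds with $h_n=\phi_n-\alpha$.

**Step 2: continuous functionals.** Assume (i) or (iii), and take $\mathcal X_m=\Omega$. Under (i), put $h_l=\phi_l-\alpha$. Lemma 11 gives weakly continuous functionals $\theta_l(P)=(eP)^{n_l}h_l$ on $\mathscr P_c$. We claim that

$$\mathscr N=\{P\in\mathscr P_c:\theta_l(P)=0\text{ for all }l\}.\tag{4}$$

Under (iii), this follows from Lemma 10.

Under (i), Lemma 10 shows that $\mathscr N=\{\theta_l\le0\text{ for all }l\}$ and that all $\theta_l$ are nonnegative outside $\mathscr N$. In particular, $\mathscr N$ is weakly closed. Take independent $X\sim P\in\mathscr N$ and $Y\sim Q\in\mathscr P_c\setminus\mathscr N$, and let $R_d$ be the law of $\big((X_m|d)^\frown Y_m\big)_m$. Deleting $d$ digits from each coordinate sends $R_d$ to $Q$, so $R_d\in\mathscr P_c\setminus\mathscr N$ by Lemma 12. Since $R_d\to P$ weakly, $\theta_l(P)\ge0$. This proves (4).

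In both cases $\mathscr N$ is weakly closed, and Lemma 12 applies to it.

**Step 3: every $Q\in\mathscr P_c\setminus\mathscr N$ violates an equation.** Choose $l$ with $\theta_l(Q)\ne0$. For a word $w$ of length $d$, let $\lambda_w$ be the law of $w$ followed by fair coin tosses. For a real array $p$ indexed by $M$ such words, set

$$\lambda_p=\sum_{w_1,\dots,w_M}p_{w_1\dots w_M}\bigotimes_m\lambda_{w_m},\qquad \pi(p)=\int h_l\circ e\ d\lambda_p^{\otimes n_l}.$$

Then $\pi$ is a form of degree $n_l$. Let $p^Q$ be the law of the first $d$ digits under $Q$. As $d\to\infty$, $\lambda_{p^Q}\to Q$ weakly, so we can fix $d$ with $\pi(p^Q)\ne0$.

Number the words $0,\dots,N$. Given $g$, put

$$f_m=\Big(1-\sum_{i=1}^Ng_{m,i},\ g_{m,1},\dots,g_{m,N}\Big).$$

The array $p=\int\otimes_mf_m\,dP$ is a fixed linear function of $t(P,g)$. Hence $\pi(p)=q(t(P,g))$ for a form $q$ of degree $n_l$.

Let $P\in\mathscr N$. If each $f_m$ takes values in the probability simplex, then $\lambda_p\in\mathscr P_c$ is a local processing of $P$. Lemma 12 and (4) give $q(t(P,g))=0$. For arbitrary bounded $g$, consider

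$$g^s_{m,i}=\frac{1-s}{N+1}+s\,g_{m,i}.$$

The simplex condition holds for small $|s|$. The polynomial $s\mapsto q(t(P,g^s))$ therefore vanishes identically, and in particular at $s=1$.

So $q$ is an equation of $\mathscr N$. The law $Q$ violates it at $g_{m,i}(x)=\mathbf 1\{x|d=i\}$. Multiplying by a power of $t_{0\dots0}$ raises the degree to any $n\ge n_l$. This proves (iv), with the stated degree, when the $n_l$ are bounded.

**Step 4: the degree can always be bounded.** We use Theorem 1 of Draisma (2019). Let $W$ be a polynomial functor of finite degree on finite-dimensional vector spaces over an infinite field. A *closed subset* of $W$ assigns to each space $E$ a Zariski closed set $Z(E)\subseteq W(E)$, with $W(L)Z(E)\subseteq Z(E')$ for all linear $L:E\to E'$. The theorem states that every descending chain of closed subsets is eventually constant.

Take $W(E)=(\mathbb R\oplus E)^{\otimes M}$. Let $Z^{(n)}_N\subseteq W_N$ be the common zero set of the equations of $\mathscr N$ of degree at most $n$. Since $t(P,Lg)=W(L)\,t(P,g)$, the composition of an equation with $W(L)$ is an equation. Hence $Z^{(1)}\supseteq Z^{(2)}\supseteq\cdots$ is a chain of closed subsets. It is constant from some $n_0$ on, for all $N$ simultaneously.

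By Step 3, each $Q\in\mathscr P_c\setminus\mathscr N$ has a moment tensor outside some $Z^{(n)}_N$, hence outside $Z^{(n_0)}_N$. Thus $\mathscr N$ is algebraic of degree $n_0$.

**Step 5: (iv) implies (v).** Let $Q$ violate an equation $q$ of degree $n$. Replace each $g_{m,i}$, $i\ge1$, by $s_{m,i}g_{m,i}$, and expand $q$ in monomials of $s$. Each coefficient is an equation of degree $n$, and $Q$ violates one of them. For each $m$, a coefficient involves at most $n$ of the functions $g_{m,i}$. After renumbering, it is an equation on $W_n$.

Let $I$ be the space of all equations of degree $n$ on $W_n$. We have shown that every $Q\in\mathscr P_c\setminus\mathscr N$ violates a member of $I$. The space $I$ is shift-stable, because adding constants preserves the class of bounded $g$. Lemma 13 gives a kernel criterion of order $2n$. ∎

### 5.3 Proof of Theorem 5

(i) The set $\mathscr N_V$ is relabeling-invariant. It contains the product laws in $\mathscr P_c$, because $0\in V_N$. Central moments are polynomials in $t$, and polynomials can be homogenized with $t_{0\dots0}$. So every law in $\mathscr P_c\setminus\mathscr N_V$ violates an equation, and Step 4 shows that $\mathscr N_V$ is algebraic of finite degree.

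For surjectivity, let $\mathscr N$ be algebraic. For $c\in C_N$, let $\tilde c\in W_N$ be the tensor with $t_{0\dots0}=1$, zero first moments and remaining entries $c$. Let $V_N$ consist of those $c$ for which $\tilde c$ satisfies all equations of $\mathscr N$. Equations are stable under linear substitutions of each $g_m$, so $V$ is a tensor variety. They are also shift-stable, so it suffices to check them on centered $g$. Hence $\mathscr N=\mathscr N_V$.

For injectivity, let $c\in C_N$. Take atomless laws $\nu_m$ and bounded maps $\xi_m:\mathcal X_m\to\mathbb R^N$ whose components are centered and orthonormal in $L^2(\nu_m)$. For small $\varepsilon>0$,

$$dP_c=\Big(1+\sum_{|A|\ge2}\varepsilon^{|A|}\big\langle c_A,\otimes_{m\in A}\xi_m\big\rangle\Big)\,d(\otimes_m\nu_m)$$

defines a law with marginals $\nu_m$. Its central moments are $c(P_c,g)=Lc$, where $L_m=\varepsilon\int g_m\xi_m^\top d\nu_m$. The choice $g=\xi/\varepsilon$ gives $c$ itself. Thus $P_c\in\mathscr N_V$ if and only if $c\in V_N$, so $\mathscr N_V$ determines $V$.

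(ii) For $M=2$, $C_N$ is the space of $N\times N$ matrices and $Lc=L_1cL_2^\top$. A tensor variety containing a matrix of rank $r$ contains all matrices of rank at most $r$, in every size. It is therefore either everything or defined by a rank bound. Rank bounds are algebraic conditions, so the list follows from (i).

The hypothesis $\mathscr R_r$ is defined by the form $\det t$ on $W_{r+1}$. This form has degree $r+2$, is invariant under shifts, and equals $\det\mathrm{Cov}(g_1,g_2)$ at $t(P,g)$. Apply Lemma 13 to its span. Here

$$\theta^J=\mathbb E\,|\det(z_1\Sigma_Jz_2^\top)|^2,$$

where $\Sigma_J$ is the truncated cross-covariance operator and $z_1,z_2$ are $(r+1)\times J$ complex Gaussian matrices. By the singular value decomposition and the Cauchy–Binet formula, $\theta^J$ is $((r+1)!)^2$ times the sum (3) for $\Sigma_J$. The truncations converge in Hilbert–Schmidt norm, which gives (3) in the limit.

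For $M\ge3$, regard $c\in(\mathbb R^4)^{\otimes3}$ as an element of $C_4$ supported on $A=\{1,2,3\}$. The Zariski closures of the sets $\{Lc\}$ form a tensor variety $V^c$. The set $V^c_4\subseteq\mathbb R^{64}$ contains $c$ and has dimension at most $48$. Countably many such sets cannot cover $\mathbb R^{64}$, so uncountably many $V^c$ are distinct.

(iii) Fix $P\in\mathscr N$. By Step 5, $\mathscr N$ has a nonzero equation on $W_n$. Setting $t_{0\dots0}=1$ gives a nonzero polynomial in the other entries that vanishes at all $t(P,g)$. Among such polynomials, let $q$ have the least degree. It is not constant.

The *support* of a multi-index $i$ is $\{m:i_m\ne0\}$. Choose a variable $t_i$ occurring in $q$ whose support $A$ is maximal under inclusion, and write $q_j=\partial q/\partial t_j$. By minimality of the degree, $\gamma=q_i(t(P,g))$ is nonzero for some $g$.

For $m\in A$, replace $g_{m,i_m}$ by $g_{m,i_m}+s_mu_m$, where the $u_m$ are arbitrary bounded Borel functions. Let $\partial_S$ denote the mixed derivative in $(s_m)_{m\in S}$ at $s=0$, and fix $m_0\in A$. Differentiating $q(t)=0$, first in $s_{m_0}$ and then in the other variables, gives

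$$0=\sum_{S:\ m_0\in S\subseteq A}\ \sum_j\ \partial_St_j\cdot\partial_{A\setminus S}\,[q_j(t)].\tag{5}$$

The factor $\partial_St_j$ is zero unless $j_m=i_m$ for all $m\in S$. In that case,

$$\partial_St_j=\int\prod_{m\in S}u_m\prod_{m\notin S}g_{m,j_m}\,dP=\int\prod_{m\in S}u_m\,dF_{S,j}$$

for a finite signed measure $F_{S,j}$ that does not depend on $u$. For $S\ne A$, the chain rule expresses the second factor in (5) as a linear combination of products of such integrals, taken over partitions of $A\setminus S$. It therefore equals $\int\prod_{m\in A\setminus S}u_m\,dF'_{S,j}$ for a finite signed measure $F'_{S,j}$.

For $S=A$, maximality of $A$ leaves only $j=i$, and this term is $\gamma\int\prod_{m\in A}u_m\,dP_A$. Since the $u_m$ are arbitrary,

$$P_A=-\gamma^{-1}\sum_{S\ne A}\sum_jF_{S,j}\otimes F'_{S,j}.$$

If $|A|=1$ the sum would be empty, so $|A|\ge2$. To count the terms, note that each $m\ne m_0$ either belongs to $S$ or carries one of $n+1$ values of $j_m$. There are thus at most $(n+2)^{M-1}$ terms.

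For the converse, take $N>2r$. If $P_A$ is a sum of $r$ factorized terms, so is the tensor $\int\otimes_{m\in A}g_m\,dP_A$. Such tensors lie in finitely many polynomial images of spaces of dimension at most $2rN^{|A|-1}<N^{|A|}$. Some nonzero polynomial $q_A$ therefore vanishes on them.

Let $q$ be the homogenization of $\prod_{|A|\ge2}q_A$. The laws in $\mathscr P_c$ that do not violate $q$ form an algebraic hypothesis containing the $r$-decomposable ones. It omits the law $P_c$ from (i) whenever $c$ is chosen with all $q_A(c_A)\ne0$. ∎

### 5.4 Proof of Example 2

Suppose that mixtures of two product laws converge weakly. Along a subsequence their weights converge. Each component with a positive limiting weight is tight, and its weak limit points are product laws. Hence $\mathscr N$ is weakly closed in $\mathscr P_c$, and Corollary 7 applies.

For the second claim, pass to $\Omega^3$ and use the laws $\lambda_p$ of Step 3 with $d=1$. The mixtures of two product laws on $\{0,1\}^3$ have nonempty interior in the simplex (Allman et al., 2015). For any equation $q$ and any $g$, the polynomial $p\mapsto q(t(\lambda_p,g))$ therefore vanishes on the whole simplex.

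Let $p$ be uniform on the four strings of even parity. A product law supported on these strings is a point mass, so $\lambda_p\notin\mathscr N$. Since $\lambda_p$ violates no equation, condition (iv) of Theorem 4 fails. ∎

### 5.5 Proof of Theorem 6 and Corollary 7

We begin with two facts. Expanding $\kappa$ and discarding nonnegative terms gives, with $k=\otimes_mk_m$,

$$3^M\,\mathrm{MMD}_\kappa^2(P,Q)\ge\mathrm{MMD}_k^2(P,Q)+\sum_m\sum_{x\in\mathcal X_m}\big(P_m\{x\}-Q_m\{x\}\big)^2.\tag{6}$$

Tensor products of $c_0$-universal kernels on locally compact Polish spaces are $c_0$-universal (Szabó and Sriperumbudur, 2018, Theorem 5). Convergence in $\mathrm{MMD}_\kappa$ to a probability measure therefore implies vague, and hence weak, convergence.

Second, suppose that $Y_j\to Y$ almost surely, that $B$ is closed, and that $\Pr(Y_j\in B)\to\Pr(Y\in B)$. Then

$$\mathbf 1_B(Y_j)\to\mathbf 1_B(Y)\quad\text{in }L^1,\tag{7}$$

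because the positive part of the difference tends to zero almost surely.

**Measurability.** Let a sample $y$ tend to a sample $x$ within one stratum. Let $T_m$ exchange each distinct value $x_m^a$ with $y_m^a$ and fix all other points. For $y$ near $x$, this is a relabeling that maps the empirical measure of $x$ to that of $y$, and it maps $\mathscr N$ onto itself. It preserves $\delta$, and the feature maps of the $k_m$ are continuous, so

$$\sup_{u,v}|\kappa(Tu,Tv)-\kappa(u,v)|\to0.$$

Thus $D(\hat P_n)$ is continuous on each stratum, and hence Borel.

**Validity, and (ii)⇒(iii)⇒(i).** Under any law $P$, we have $\mathbb E\,\mathrm{MMD}^2_\kappa(\hat P_n,P)\le1/n$. Markov's inequality gives validity. Under $Q$, the triangle inequality gives $D(\hat P_n)\to D(Q)$ in probability, so (ii) implies (iii). Clearly (iii) implies (i).

**(i)⇒(ii).** Suppose that $Q\in\mathscr A$ and that $P^{(j)}\in\mathscr N$ converge to $Q$ in $\mathrm{MMD}_\kappa$. Apply Lemma 11 to the tests $\phi_l$ in (i), obtaining $e$. Let $b_m:\mathcal X_m\to\Omega$ list the indicators of a countable base of $Q_m$-continuity sets. The map $b_m$ is injective and continuous $Q_m$-almost everywhere. With $T=e\circ b$, Lemma 10 gives $TP^{(j)}\in\mathscr N$ and $TQ\in\mathscr A$.

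Fix $l$. By Skorokhod's representation, we can couple samples of size $n_l$ from $P^{(j)}$ so that they converge almost surely to a sample from $Q$. By (6), the tie probabilities $\sum_xP^{(j)}_m\{x\}^2$ converge to those of $Q$. Applying (7) to each set $\{x^a_m=x^{a'}_m\}$ shows that the coupled samples lie in the same stratum with probability tending to one.

The images of the samples under $b$ converge almost surely, $b$ preserves tie patterns, and $\phi_l\circ e$ is continuous on strata. Therefore

$$(TQ)^{n_l}\phi_l=\lim_j\,(TP^{(j)})^{n_l}\phi_l\le\alpha .$$

This holds for every $l$, which contradicts (i).

**The corollary.** On $\mathscr P_c$, every term of $\kappa$ containing $\delta$ integrates to zero, and the remaining kernel is bounded and continuous. So $\mathrm{MMD}_\kappa$ metrizes weak convergence on $\mathscr P_c$. The first claim is then Theorem 6 with $\mathscr A=\mathscr P_c\setminus\mathscr N$; it is trivial if this set is empty.

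For the second claim, pass to $\Omega^M$ and apply Lemma 11 to a consistent valid sequence. Then $\mathscr N=\{P\in\mathscr P_c:(eP)^n\phi_n\le\alpha\text{ for all }n\}$ is weakly closed there, and Lemma 12 applies. ∎

### 5.6 Proof of Theorem 8

Let $Q\ll\nu=\otimes_m\nu_m$.

**Lemma 14.** *Let $R\ll\nu$ be a probability measure. Suppose that $P^{(j)}\in\mathscr N$ converge weakly to $R$, and that $P^{(j)}_m\{x\}\to R_m\{x\}$ at every atom $x$ of every $\nu_m$. Then $R^n\phi\le\alpha$ for every valid test $\phi$.*

*Proof.* Fix $s\in\mathbb N$. Partition $\mathcal X_m$ into finitely many $\nu_m$-continuity sets, all of diameter at most $1/s$ except one of mass at most $1/s$. Split off the first $s$ atoms of $\nu_m$ (all of them, if there are fewer) as singleton cells, and call the other cells *free*.

Let $\nu'_m$ be the atomless part of $\nu_m$. A free cell $B$ is *void* if $\nu'_m(B)=0$. Let $K_m(x,\cdot)=\nu'_m(\cdot\mid B)$ when $x$ lies in a free cell $B$ that is not void. On every other cell, let $K_m(x,\cdot)$ be the point mass at a fixed point of that cell.

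As $s\to\infty$, two things happen.

(a) $RK\to R$ in total variation. Indeed, $FK_m\to F$ when $F$ is a point mass at an atom of $\nu_m$, or $F=f\nu'_m$ with $f$ bounded and uniformly continuous. Products of such measures span a dense subspace of $L^1(\nu)$, and $K$ is a contraction.

(b) The largest $R_m$-mass of a free cell and the total $R_m$-mass of the void cells tend to zero. This holds for $\nu_m$, and $R_m\ll\nu_m$.

For each free cell $B$ that is not void, choose a Borel isomorphism $\iota_B:[0,1)\to B$ carrying Lebesgue measure to $\nu'_m(\cdot\mid B)$ (Kechris, 1995, Theorem 17.41). On $B$, define

$$T_m(x)=\iota_B\big(\iota_B^{-1}(x)+U_{m,B}\bmod1\big),$$

with independent uniform variables $U_{m,B}$. Let $T_m$ be the identity elsewhere. Then $T$ is a random relabeling.

Draw $n$ observations from $P^{(j)}$. Let $\mathcal E$ be the event that, in some coordinate, an observation falls in a void cell or two observations share a free cell. Given a sample outside $\mathcal E$, the variables $T_m(X^a_m)$ are independent with laws $K_m(X^a_m,\cdot)$. Hence

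$$(P^{(j)}K)^n\phi\le\mathbb E\,(TP^{(j)})^n\phi+(P^{(j)})^n(\mathcal E)\le\alpha+(P^{(j)})^n(\mathcal E).$$

Both $P^{(j)}K$ and the probability of $\mathcal E$ depend only on the masses of the finitely many product cells. These masses converge to those under $R$, by Skorokhod's representation and (7). Thus $(RK)^n\phi\le\alpha+R^n(\mathcal E)$. Letting $s\to\infty$ and using (a) and (b) completes the proof. ∎

If $R\ll\nu$ and $D(R)=0$, then (6) supplies a sequence as in Lemma 14. Taking $R=Q$ proves part (i) of the theorem.

**Upper bound in (ii).** Let $D(R)=0$ and $\rho=\mathrm{KL}(R\|Q)<\infty$. By Lemma 14, $R^n(1-\phi_n)\ge1-\alpha$. For $\varepsilon>0$, the law of large numbers gives $dR^n/dQ^n\le e^{n(\rho+\varepsilon)}$ with $R^n$-probability tending to one. Hence

$$Q^n(1-\phi_n)\ge(1-\alpha-o(1))\,e^{-n(\rho+\varepsilon)}.$$

Letting $\varepsilon\to0$ and taking the infimum over $R$ proves the bound.

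**Attainment.** Let $f_1,f_2,\dots$ enumerate a countable subset of the RKHS of $k$ that is dense in $C_0(\mathcal X)$, together with the indicators $\mathbf 1\{x_m=x\}$ of the atoms of the $\nu_m$. Let $\Gamma_l$ be the set of laws $R$ such that

$$\inf_{P\in\mathscr N}\ \max_{i\le l}|Rf_i-Pf_i|\le1/l.$$

By (6), for fixed $l$ and all large $n$, acceptance by $\phi^\kappa_n$ implies $\hat P_n\in\Gamma_l$. The set $\Gamma_l$ is closed in the topology generated by integrals of bounded Borel functions. Sanov's upper bound in this topology (Dembo and Zeitouni, 1998, Theorem 6.2.10) gives, for every $l$,

$$\beta^*:=\liminf_n-\tfrac1n\log Q^n(1-\phi_n^\kappa)\ \ge\ \inf_{R\in\Gamma_l}\mathrm{KL}(R\|Q).$$

It remains to show that $\beta^*\ge\beta(Q)$, and we may assume $\beta^*<\infty$. Choose $R^{(l)}\in\Gamma_l$ with $\mathrm{KL}(R^{(l)}\|Q)\le\beta^*+1/l$. Their densities with respect to $Q$ are uniformly integrable. Along a subsequence, they converge weakly in $L^1(Q)$ to the density of a law $R$, and $\mathrm{KL}(R\|Q)\le\beta^*$ by lower semicontinuity.

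By the definition of $\Gamma_l$, there are $P^{(l)}\in\mathscr N$ with $P^{(l)}f_i\to Rf_i$ for each $i$ along this subsequence. They satisfy the assumptions of Lemma 14, so $R^n\phi^\kappa_n\le\alpha$ for all $n$. The power of $\phi_n^\kappa$ tends to one wherever $D>0$, so $D(R)=0$. Therefore $\beta(Q)\le\mathrm{KL}(R\|Q)\le\beta^*$. ∎

## References

E. S. Allman, J. A. Rhodes, B. Sturmfels, and P. Zwiernik. Tensors of nonnegative rank two. *Linear Algebra and its Applications*, 473, 2015.

A. Bik, J. Draisma, and R. H. Eggermont. Polynomials and tensors of bounded strength. *Communications in Contemporary Mathematics*, 21, 2019.

P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

B. Böttcher, M. Keller-Ressel, and R. L. Schilling. Distance multivariance: New dependence measures for random vectors. *Annals of Statistics*, 47, 2019.

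A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

M. Doležal, J. Grebík, J. Hladký, I. Rocha, and V. Rozhoň. Relating the cut distance and the weak\* topology for graphons. *Journal of Combinatorial Theory, Series B*, 147, 2021.

J. Draisma. Topological Noetherianity of polynomial functors. *Journal of the American Mathematical Society*, 32, 2019.

S. N. Ethier and T. G. Kurtz. Convergence to Fleming–Viot processes in the weak atomic topology. *Stochastic Processes and their Applications*, 54, 1994.

K. Fukumizu, F. R. Bach, and M. I. Jordan. Kernel dimension reduction in regression. *Annals of Statistics*, 37, 2009.

A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf. Measuring statistical dependence with Hilbert–Schmidt norms. In *Algorithmic Learning Theory*, 2005.

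J. C. Guella. Hilbert space embeddings of independence tests and interaction measures of several variables. arXiv:2411.08653, 2024.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

C. Kwon and E. Mbakop. Estimation of the number of components of nonparametric multivariate finite mixture models. *Annals of Statistics*, 49, 2021.

M. Larsson, A. Ramdas, and J. Ruf. A complete characterization of testable hypotheses. arXiv:2601.05217, 2026.

Yu. V. Linnik. *Statistical Problems with Nuisance Parameters*. American Mathematical Society, 1968.

Z. Liu, R. L. Peach, P. A. M. Mediano, and M. Barahona. Interaction measures, partition lattices and kernel tests for high-order interactions. In *Advances in Neural Information Processing Systems*, 2023.

R. Lyons. Distance covariance in metric spaces. *Annals of Probability*, 41, 2013.

A. McCormack. The unbiasedness threshold. Preprint, 2025.

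N. Pfister, P. Bühlmann, B. Schölkopf, and J. Peters. Kernel-based tests for joint independence. *Journal of the Royal Statistical Society, Series B*, 80, 2018.

A. Rényi. On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae*, 10, 1959.

D. Sejdinovic, A. Gretton, and W. Bergsma. A kernel test for three-variable interactions. In *Advances in Neural Information Processing Systems*, 2013.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.

Z. Szabó and B. K. Sriperumbudur. Characteristic and universal tensor product kernels. *Journal of Machine Learning Research*, 18, 2018.

S. Zhu, B. Chen, Z. Chen, and P. Yang. Asymptotically optimal one- and two-sample testing with kernels. *IEEE Transactions on Information Theory*, 67, 2021.
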